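# Probability hierarchies in uniform learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner receives a description of a class of recursive functions and has to produce a strategy identifying that class in the limit. Zilles has shown that most of the classical separations of inference classes reappear in this setting, usually witnessed by classes of one or two functions. The present paper asks at which success probabilities a randomized uniform learner gains power, and how many functions per class are needed to see the gain.

Both questions are answered for identification in the limit in all three models of uniform learning. With a fixed acceptable hypothesis space the cut points are Pitt's numbers $1/n$. If the description prescribes the hypothesis space, every $p\in(0,1]$ is a cut point. If the hypothesis space may be chosen freely for each description, the cut points are $1,\frac23,\frac35,\frac47,\dots$ together with all reals in $(0,\frac12]$. In this last model a cut point $p<1$ is witnessed by classes of at most $\lceil 1/p\rceil$ functions, and no smaller bound suffices. Moreover, in this model finite teams can replace coin tosses without loss in the success ratio exactly if $p>\frac12$.

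## 1 Introduction

In Gold's model [7] a learner reads the values of a recursive function and must converge to a program for it. The effect of randomization on this model is well understood. Pitt [12] has shown that learning power changes precisely at the success probabilities $1,\frac12,\frac13,\dots$, and that a probabilistic learner can always be replaced by a finite team of deterministic ones. In particular, a success probability above $\frac12$ can be raised to certainty.

Uniform learning, studied by Jantke [9] and Zilles [15–17], asks for one method solving infinitely many learning problems, each given by a description. In [16] three models are distinguished. The hypothesis space is a fixed acceptable numbering (basic model), is prescribed by the description (restricted model), or may depend arbitrarily on the description (extended model). It is shown there that the classical hierarchy of inference classes largely survives in all three models. Single functions witness the separations in the basic model, and classes of at most two functions witness those in the extended model.

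This raises the question whether Pitt's hierarchy survives as well, and whether two functions are still enough. Unions of uniformly learnable sets have been analysed in [15,17], but this question does not seem to have been considered. A hint is contained in the proof of Theorem 20 in [16], whose classes cannot be learned uniformly in the extended model. Each of them consists of one function, or of two bounded functions with different maxima. Take two constant strategies and a third one reporting the maximum seen so far. In a suitable hypothesis space each target function is identified by two of the three. So probability $\frac23$ cannot be raised to certainty there.

Below, the whole hierarchy for identification in the limit is determined in all three models. The main result concerns the extended model. Above $\frac12$ its hierarchy is discrete, with cut points $k/(2k-1)$, even if infinite classes are described. From $\frac12$ downwards any two probabilities give different learning power, and no finite team of the same success ratio matches a probabilistic learner. Classes of two functions witness only countably many cut points, whereas classes of three functions witness all of $[\frac13,\frac12]$.

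The closest earlier results concern other criteria. Freivalds [4] found the numbers $k/(2k-1)$ as the cut points above $\frac12$ for finite identification, where no mind change is allowed. That hierarchy continues quite differently: its next cut point below $\frac12$ is $\frac{24}{49}$, and a team of four learners matches probability $\frac12$, see [1]. For Popperian finite identification, Ambainis [2] proved that the cut points are well-ordered in decreasing order and that teams always suffice. Dense hierarchies occur in Meyer's work [11] on language learning under monotonicity constraints. The advantage of randomization in non-acceptable numberings goes back to Freivalds, Kinber, and Wiehagen [5].

## 2 Preliminaries

### 2.1 Notations

For recursion theory see [13]. Recursive functions are total, $\tau$ is a fixed acceptable numbering, and $\emptyset'$, $\emptyset''$ are the first two jumps of the empty set. A *hypothesis space* is a partial-recursive numbering $\psi=(\psi_i)_{i\in\mathbb N}$. The string $(f(0),\dots,f(n))$ is denoted by $f[n]$. Finite objects are identified with their code numbers, and $\subset$ denotes proper inclusion.

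A *weight* is a function $v:\mathbb N\to[0,1]$, and $|v|:=\sum_h v(h)$. Weights are compared pointwise. A weight is *simple* if it has finite support and rational values.

### 2.2 Hierarchy of probabilistic learning classes

A *strategy* is a partial-recursive function $S$. It *identifies* $f$ with respect to $\psi$ if all values $S(f[n])$ are defined and converge to a $\psi$-program for $f$. A *probabilistic strategy* may additionally read an infinite sequence of fair coin tosses, which is the same for all $n$.

**Definition 1** Let $U$ be a set of recursive functions and $\psi$ a hypothesis space.

1. A probabilistic strategy *learns $U$ with probability $p$* with respect to $\psi$ if it identifies each $f\in U$ with probability at least $p$.
2. A team of $n$ strategies *$[a,n]$-learns $U$* with respect to $\psi$ if each $f\in U$ is identified by at least $a$ of its members.

The classes of sets learnable in these ways with respect to $\tau$ are denoted by $Ex\langle p\rangle$ and $Ex[a,n]$. Throughout, $0<p\le1$ and $1\le a\le n$.

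**Theorem 2** [12,14] *If $\frac1{n+1}<p\le\frac1n$, then $Ex\langle p\rangle=Ex[1,n]\subset Ex[1,n+1]$.*

Choosing a member at random turns an $[a,n]$-team into a strategy with success probability $a/n$. By the usual delaying of outputs, any strategy can effectively be made total without losing a limit. So strategies to be simulated or defeated are assumed to be total. If they are probabilistic, they are also assumed to use at most $n$ coin tosses on input $f[n]$.

## 3 The model of probabilistic uniform learning

### 3.1 Definitions

As in [16], fix an acceptable enumeration $(\varphi^d)_{d\in\mathbb N}$ of all hypothesis spaces. The number $d$ describes the *recursive core*
$$R_d:=\{\varphi^d_i\mid \varphi^d_i\text{ is total}\}.$$
Subsets of $\mathbb N$ are called *description sets*.

**Definition 3** A description set $D$ belongs to $UniEx\langle p\rangle$ if there is a two-place probabilistic strategy $S$ such that, for each $d\in D$, the strategy $S_d$ learns $R_d$ with probability $p$ with respect to $\tau$.

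Replacing $\tau$ by $\varphi^d$ defines $res\,UniEx\langle p\rangle$. Replacing $\tau$ by an arbitrary hypothesis space depending on $d$ defines $ext\,UniEx\langle p\rangle$. The team classes $UniEx[a,n]$ and $ext\,UniEx[a,n]$ are defined in the same way.

In the extended model the hypothesis space need not be computable from $d$. It must not depend on the target function or on the coin tosses.

**Definition 4** A number $p$ is a *cut point* of one of these models if some description set is learnable in that model with probability $p$, but with no probability $q>p$. Such a set is a *witness* for $p$.

### 3.2 Helpful results

The separations in [16] use fixed points of stage constructions. The following version of this method allows a core to be chosen with the help of an oracle.

**Lemma 5** *Suppose an algorithm with oracle $\emptyset''$ computes from each $d$ a finite set $E_d$ of $\tau$-programs of total functions. Then $R_d=\{\tau_e\mid e\in E_d\}$ for some $d$.*

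*Proof.* The relation $e\in E_d$ is $\Sigma_3$. Write it as $\exists y\,\forall x\,\exists z\;Q(d,e,y,x,z)$ with $Q$ recursive. Choose a recursive function $g$ such that $\varphi^{g(d)}_{\langle e,y\rangle}(x)$ equals $\tau_e(x)$ if $\exists z\;Q(d,e,y,x,z)$, and is undefined otherwise. Then $R_{g(d)}=\{\tau_e\mid e\in E_d\}$. The recursion theorem yields $d$ with $\varphi^d=\varphi^{g(d)}$. □

Given total strategies $L_1,\dots,L_n$ and a finite set $F$ of functions, let $\nu_j(F)$ be the number of different limits of $L_j$ on members of $F$, and let
$$\nu(F):=\nu_1(F)+\dots+\nu_n(F).$$
If these strategies $[a,n]$-learn $F$ with respect to any hypothesis space, then $\nu(F)\ge a\operatorname{card}F$. The next lemma gives a similar inequality for a probabilistic strategy $S$. Let $\mu_f(h)$ be the probability that $S$ converges to $h$ on $f$.

**Lemma 6** *From a probabilistic strategy $S$ and a number $M\ge2$, total strategies $L_1,\dots,L_{M-1}$ with the following properties can be computed.*

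1. *Each output of $L_j$ codes the outputs of $L_1,\dots,L_{j-1}$ on the same input and a simple weight $v_j$ with $|v_j|=j/M$.*
2. *If $L_j$ converges on $f$, its final weight satisfies $v_j\le\mu_f$. If $|\mu_f|>j/M$, then $L_j$ converges on $f$.*
3. *If $S$ learns a finite set $F$ with probability $p$ with respect to some hypothesis space, then $\nu(F)\ge(pM-1)\operatorname{card}F$.*

*Proof.* For $n\le m$ let $\mu_{f,n,m}(h)$ be the probability that $S$ returns $h$ on all of $f[n],\dots,f[m]$. This simple weight is computable from $f[m]$. As $m$ grows it decreases to a weight $\mu_{f,n}$, and as $n$ grows $\mu_{f,n}$ increases to $\mu_f$.

Fix an effective list of all pairs $(v,n)$ with $v$ simple. Such a pair is *refuted* by $f[m]$ if $m\ge n$ and $v\not\le\mu_{f,n,m}$. A refuted pair stays refuted, and a pair is never refuted iff $v\le\mu_{f,n}$.

On input $f[m]$ let $(v_0,n_0):=(0,0)$. For $j\ge 1$ let $(v_j,n_j)$ be the first unrefuted pair with $v_j\ge v_{j-1}$ and $|v_j|=j/M$. It exists, because pairs with $n>m$ are unrefuted. The strategy $L_j$ returns $((v_1,n_1),\dots,(v_j,n_j))$. Assertion 1 is clear.

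*ad 2.* A final pair is never refuted, which gives the first claim. For the second, assume by induction that $(v_{j-1},n_{j-1})$ and all earlier pairs have stabilized. For large $n$ both $v_{j-1}\le\mu_{f,n}$ and $|\mu_{f,n}|>j/M$ hold. So there is a simple weight $w$ with $v_{j-1}\le w\le\mu_{f,n}$ and $|w|>j/M$. A rational convex combination $v$ of $v_{j-1}$ and $w$ satisfies $|v|=j/M$. The pair $(v,n)$ is never refuted, so $L_j$ converges.

*ad 3.* For $f\in F$ let $J$ be maximal such that $L_J$ converges on $f$, with $J=0$ if none does. Then $|\mu_f|\le(J+1)/M$. With the final weights on $f$, this gives
$$\mu_f=\sum_{j=1}^{J}(v_j-v_{j-1})+r_f,\qquad r_f\ge 0,\quad |r_f|\le 1/M .$$
Each difference $v_j-v_{j-1}$ has total weight $1/M$ and is determined by the limit of $L_j$. Since no hypothesis is correct for two functions,
$$p\operatorname{card}F\le\sum_h\max_{f\in F}\mu_f(h)\le\frac{\nu(F)+\operatorname{card}F}{M}.\qquad\square$$

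## 4 Probability hierarchies in the three models

The following theorem collects the results of this section.

**Theorem 7**

1. *The cut points of the basic model are the numbers $1/n$, $n\ge1$. Each has a witness describing only singletons.*
2. *Every $p\in(0,1]$ is a cut point of the restricted model, with a witness describing only singletons.*
3. *The set of cut points of the extended model is*
$$\Bigl(0,\tfrac12\Bigr]\;\cup\;\Bigl\{\tfrac{k}{2k-1}\Bigm| k\ge1\Bigr\}.$$
*For each such cut point $p<1$, the least possible bound on the cardinality of the cores described by a witness is $\lceil1/p\rceil$.*
4. *There are $a,n$ with $a/n\ge p$ and $ext\,UniEx\langle p\rangle\subseteq ext\,UniEx[a,n]$ iff $p>\frac12$.*

### 4.1 Similarities in the basic model

**Theorem 8** *If $\frac1{n+1}<p\le\frac1n$, then $UniEx\langle p\rangle=UniEx[1,n]$. Each number $1/n$ has a witness describing only singletons.*

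*Proof.* Let $U_D$ consist of the functions $(d,f(0),f(1),\dots)$ with $d\in D$ and $f\in R_d$. Given $d$, programs for this function and for $f$ can be computed from each other. Hence $D\in UniEx\langle p\rangle$ iff $U_D\in Ex\langle p\rangle$, and likewise for teams. Theorem 2 yields the first claim.

The second claim is trivial for $n=1$. For $n\ge2$ fix a team of $n$ strategies such that the set $U$ of all recursive functions identified by some member is not in $Ex[1,n-1]$. Let $D$ consist of all descriptions of singleton subsets of $U$. Then $D\in UniEx\langle1/n\rangle$.

If $D$ were learnable with a greater probability, some uniform team of $n-1$ strategies would learn it. For every parameter $d$ this team misses some $f\in U$. A program for such an $f$ can be found with oracle $\emptyset''$, which decides totality and whether a given strategy identifies a given recursive function. Lemma 5 now yields $d\in D$ on which the team fails. □

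### 4.2 Discrepancies in the restricted model

**Theorem 9** *Every $p\in(0,1]$ is a cut point of the restricted model, with a witness describing only singletons.*

*Proof.* For $1\le m\le n$ let
$$h_{m,n}:=\sum_{j=m+1}^n\frac1j,\qquad p_{m,n}:=\frac1{1+h_{m,n}},$$
and let $f_{m,n}$ be the constant function with value $\langle m,n\rangle$. The numbers $p_{m,n}$ are dense in $(0,1]$. Let $D$ consist of all $d$ such that, for some $m\le n$ with $p_{m,n}\ge p$, the core $R_d$ equals $\{f_{m,n}\}$ and at least $m$ of $\varphi^d_0,\dots,\varphi^d_{n-1}$ are total.

*Claim.* (1) $D\in res\,UniEx\langle p\rangle$. (2) $D\notin res\,UniEx\langle q\rangle$ for $q>p$.

*ad 1.* The learner reads $m,n$ from the target function. Consider the following procedure with oracle $\emptyset'$. It assigns disjoint subintervals of $[0,1]$, each of length $p_{m,n}/n$, to the programs $i<n$. Then it enumerates the non-total programs among them. When one of $j$ remaining programs is enumerated, unused intervals of total length $p_{m,n}/j$ are shared equally among the other $j-1$.

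Thus the remaining programs always hold total length $p_{m,n}$. For $d\in D$, length at most $p_{m,n}(1+h_{m,n})=1$ is ever used.

The learner draws $\xi\in[0,1]$ uniformly. On its $s$-th input it runs the procedure for $s$ steps with the $s$-th approximation to $\emptyset'$. It returns the program to which $\xi$ has been assigned, or $0$ if there is none. If the true procedure assigns $\xi$ to $i$, the learner converges to $i$. So it succeeds with probability at least $p_{m,n}$.

*ad 2.* Let $S$ be a uniform probabilistic learner. Choose $m,n$ and a rational $q'$ with $p\le p_{m,n}<q'<q$. Given $d$, let $\mu(i)$ be the probability that $S_d$ converges to $i$ on $f_{m,n}$. By the first paragraph of the proof of Lemma 6, the relation $\mu(i)>r$ is $\Sigma_2$ for rational $r$.

With oracle $\emptyset'$, start with $X=\{0,\dots,n-1\}$. While $\operatorname{card}X>m$, search for some $i\in X$ with $\mu(i)>q'/\operatorname{card}X$ and remove it. Membership in the final set $X$ is $\Pi_2$, uniformly in $d$. So the recursion theorem gives $d$ such that $\varphi^d_i=f_{m,n}$ for all $i$ in the final set, while all other $\varphi^d_i$ are non-total. Then $d\in D$.

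If some search does not end, $S_d$ succeeds with probability at most $q'$. Otherwise it succeeds with probability at most $1-q'h_{m,n}\le p_{m,n}$. Both numbers are less than $q$. □

### 4.3 Simulations in the extended model

Pitt's simulation runs the programs a learner suggests. In the extended model their meaning is unknown to the simulating learner. The idea below is to use a code number as a guessed bound for an index of the hypothesis space, and then to eliminate and amalgamate programs in the manner of [6]. The guess is too small for only finitely many functions, and these are handled by a counting argument.

**Theorem 10** *If $k\ge 1$ and $\frac{k+1}{2k+1}<p\le\frac k{2k-1}$, then $ext\,UniEx\langle p\rangle=ext\,UniEx[k,2k-1]$.*

*Proof.* Only the inclusion from left to right needs a proof. Let $S$ learn $D$ with probability $p$. Given $d$, apply Lemma 6 to $S_d$ and $M:=2k+1$.

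On input $f[m]$ let $\rho$ be the output of $L_{k+1}$, read as a number, and let $v$ be its weight $v_{k+1}$. Let $A$ be the set of all pairs $(e,h)$ with $e\le\rho$ and $v(h)>0$ such that no computation $\varphi^e_h(x)$, $x\le m$, halts within $m$ steps with a value other than $f(x)$. For $1\le r\le2k-1$ the $r$-th team member returns
$$\bigl(r,\;L_{j(r)}(f[m]),\;A\bigr),\qquad\text{where } j(r):=\max\{k,r\}+1 .$$

Now fix $d\in D$ and a hypothesis space $\varphi^{e^*}$ with respect to which $S_d$ learns $R_d$. On each $f\in R_d$ the strategy $L_{k+1}$ converges to some $\rho_f$. Hence $A$ converges to a set $A_f$, and $\varphi^e_h\subseteq f$ for all $(e,h)\in A_f$. The $r$-th member converges on $f$ whenever $L_{j(r)}$ does.

*Case 1. $\rho_f\ge e^*$.* The final weight satisfies $v\le\mu_f$ and $|v|>\frac12$. Since $p>\frac12$, some $h$ in its support satisfies $\varphi^{e^*}_h=f$. Thus $(e^*,h)\in A_f$. Let the *amalgam* of $A$ be the function returning on input $x$ the first value found among the $\varphi^e_h(x)$ with $(e,h)\in A$. Then the amalgam of $A_f$ equals $f$.

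*Case 2. $\rho_f<e^*$.* Let $X_f$ be the set of pairs $(r,\lambda)$ such that $L_{j(r)}$ converges to $\lambda$ on $f$. Consider a finite non-empty set $F\subseteq R_d$ on which $\rho_f$ is constant. Then $\nu_j(F)=1$ for $j\le k+1$, and $\nu(F)>k\operatorname{card}F$ by Lemma 6. Therefore
$$\operatorname{card}\bigcup_{f\in F}X_f\;=\;k+\sum_{j=k+2}^{2k}\nu_j(F)\;=\;\nu(F)-1\;\ge\;k\operatorname{card}F. \tag{1}$$
The left side is at most $k+(k-1)\operatorname{card}F$, so $\operatorname{card}F\le k$. Consequently Case 2 applies to at most $ke^*$ functions.

Hall's theorem [8] says that finitely many sets have pairwise disjoint $k$-element subsets if, for each $i$, any $i$ of them together contain at least $ki$ elements. Sets $X_f$ belonging to different values of $\rho_f$ are disjoint. So by (1) there are pairwise disjoint $k$-element sets $Y_f\subseteq X_f$ for all functions in Case 2.

Define $\psi_{(r,\lambda,A)}:=f$ if $(r,\lambda)\in Y_f$ for one of these finitely many functions. Otherwise let $\psi_{(r,\lambda,A)}$ be the amalgam of $A$. This is a partial-recursive numbering. With respect to $\psi$, a function in Case 1 is identified by the members $1,\dots,k$. A function in Case 2 is identified by the $k$ members named in $Y_f$. □

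### 4.4 Separations in the extended model

A single probabilistic strategy $K$, which ignores the description, yields all the separations. Fix a recursive map $\pi:\mathbb N\to\mathbb Q\cap[0,1]$ taking each value infinitely often. The strategy $K$ uses its coin tosses as the digits of a number $\xi\in(0,1)$, which is almost surely irrational. On input $f[n]$ it returns
$$\bigl(f[l],\ \lfloor l!\,\xi\rfloor\bigr),$$
where $l\le n$ is the last position with $\pi(f(l))<\xi$, and $l=0$ if there is none.

Let $D(p,c)$ be the set of all $d$ such that $\operatorname{card}R_d\le c$ and $K$ learns $R_d$ with probability $p$ with respect to some hypothesis space. By definition $D(p,c)\in ext\,UniEx\langle p\rangle$.

**Theorem 11** *Let $p\le\frac12$, or $p=\frac k{2k-1}$ for some $k\ge2$. Then $D(p,\lceil1/p\rceil)\notin ext\,UniEx\langle q\rangle$ for all $q>p$.*

The idea is to extract from a competing learner a function $B$ which records how much probability that learner has committed once $K$ has committed a given amount. Finite cores impose linear inequalities on $B$. These inequalities show that the competitor cannot save anything.

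Call a finite set $F$ of recursive functions *$p$-separated* if there are a number $n$, rationals $\theta_f$, and pairwise disjoint finite sets $H_f$ such that, for all $f\in F$,

- $\pi(f(l))\ge\theta_f$ for all $l>n$, and
- with probability at least $p$, both $\xi<\theta_f$ and $K(f[n])\in H_f$.

In this case $K$ learns $F$ with probability $p$ with respect to any numbering in which the elements of $H_f$ are programs for $f$. For rational $p$, being $p$-separated is a $\Sigma_2$ condition on programs for the members of $F$.

Now fix a rational $t\ge1$. The *level* of a value $y\in\mathbb N$ is $t\pi(y)$, and the level of a run of $K$ is $t\xi$. An *$s$-extension* of a string is obtained by appending values of level at least $s$, possibly none. Runs of level below $s$ do not change their minds along $s$-extensions. A strategy is *$s$-locked* at $\sigma$ if it is constant on all finite $s$-extensions of $\sigma$.

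The next lemma is a version of the locking sequence argument [3] for several levels at once.

**Lemma 12** *Let $L_1,\dots,L_n$ be total strategies, $\sigma$ a string, and $\Gamma$ a finite non-empty set of rationals in $[0,t]$. There are sets $J_s\subseteq\{1,\dots,n\}$ and sets $G_s$ of strings ($s\in\Gamma$) with the following properties.*

1. *$\sigma$ has a $(\min\Gamma)$-extension in $G_{\min\Gamma}$.*
2. *$G_s$ is closed under finite $s$-extensions. For $s\le s'$, each string in $G_s$ has an $s$-extension in $G_{s'}$.*
3. *At each string in $G_s$, the strategy $L_j$ is $s$-locked iff $j\in J_s$. Moreover $J_s\subseteq J_{s'}$ for $s\le s'$.*

*Proof.* Let $\Gamma=\{s_1<\dots<s_N\}$. For subsets $J_i,\dots,J_N$ of $\{1,\dots,n\}$ define $G(J_i,\dots,J_N)$ by downward recursion on $i$. A string belongs to this set if each of its finite $s_i$-extensions $\rho$ satisfies two conditions:

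- the strategies $s_i$-locked at $\rho$ are exactly those indexed by $J_i$;
- if $i<N$, then $\rho$ has an $s_i$-extension in $G(J_{i+1},\dots,J_N)$.

It is shown by downward induction that every string has an $s_i$-extension in some set $G(J_i,\dots,J_N)$. First pass to an $s_i$-extension with a maximal set $J_i$ of $s_i$-locked strategies. This set is the same at all further $s_i$-extensions, which settles the case $i=N$.

For $i<N$ consider the set of tuples $(J_{i+1},\dots,J_N)$ for which the current string has an $s_i$-extension in $G(J_{i+1},\dots,J_N)$. This set is finite, is never empty by the induction hypothesis, and can only shrink under $s_i$-extensions. Pass to an $s_i$-extension at which it is minimal. Any tuple in the minimal set then has the required property.

Apply this to $\sigma$ and $i=1$, and put $J_{s_i}:=J_i$ and $G_{s_i}:=G(J_i,\dots,J_N)$. The inclusions in Assertion 3 hold because an $s$-locked strategy is $s'$-locked for $s'\ge s$. □

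The cores needed have a simple shape, related to the labelled trees used for finite identification in [10,2].

**Definition 13** A *comb of size $c$* is a tuple $(e_1,\dots,e_c;\,s_1,\dots,s_{c-1})$ of rationals in $[0,t]$ such that
$$s_1\le\dots\le s_{c-1}\le e_c,\qquad \sum_{r\le c} e_r-\sum_{r<c} s_r=c,$$
and the numbers $u_r:=1-(e_r-s_r)$ satisfy $0\le u_r\le1$ and $u_1+\dots+u_r\le s_r$ for all $r<c$. The *value* of a function $B$ on this comb is
$$\sum_{r\le c} B(e_r)-\sum_{r<c} B(s_r).$$

Put $s_c:=e_c$ and $u_c:=1$, so that $u_1+\dots+u_c=e_c$. One may picture a spine of height $e_c$ whose $r$-th tooth leaves it at height $s_r$ and ends at height $e_r$.

**Lemma 14** *In the situation of Lemma 12 let $b(s):=\operatorname{card}J_s$, and fix a comb of size $c$ with entries in $\Gamma$.*

1. *There is a set $F$ of $c$ recursive $(\min\Gamma)$-extensions of $\sigma$ such that $\nu(F)$ is at most the value of $b$ on the comb.*
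2. *Suppose $m$ and $tm$ are positive integers, $\Gamma\subseteq\frac1m\mathbb Z$, and $\sigma$ has a value of level $0$ at position $tm$. Then $F$ can be chosen $\frac1t$-separated.*

*Proof. ad 1.* Choose a $(\min\Gamma)$-extension $\sigma_1\in G_{s_1}$ of $\sigma$. Given $\sigma_r\in G_{s_r}$ with $r<c$, take two different values $\alpha_r,\beta_r$ of level exactly $s_r$. Choose $s_r$-extensions
$$\rho_r\in G_{e_r}\ \text{ of }\ \sigma_r\alpha_r\qquad\text{and}\qquad\sigma_{r+1}\in G_{s_{r+1}}\ \text{ of }\ \sigma_r\beta_r .$$
Finally let $\rho_c:=\sigma_c$.

Build an infinite $e_r$-extension $f_r$ of $\rho_r$ in rounds. In each round append a value of level $t$. Then, for each $j\notin J_{e_r}$ in turn, search for an $e_r$-extension on which $L_j$ changes its mind. All searches succeed by Lemma 12, so $f_r$ is recursive. Let $F:=\{f_1,\dots,f_c\}$.

Only the strategies indexed by $J_{e_r}$ converge on $f_r$. Both $f_r$ and $f_c$ are $s_r$-extensions of $\sigma_r$, so those indexed by $J_{s_r}$ have the same limits on $f_r$ as on $f_c$. Hence
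$$\nu(F)\le b(e_c)+\sum_{r<c}\bigl(b(e_r)-b(s_r)\bigr).$$

*ad 2.* On $f_r$, all runs of $K$ of level below $e_r$ have converged after $\rho_r$. If $r<c$ and the level lies in $(s_r,e_r)$, the string in the final hypothesis extends $\sigma_r\alpha_r$. Such a hypothesis is never returned on another member of $F$. Since $u_r+(e_r-s_r)=1$, the set $F$ is therefore $\frac1t$-separated as soon as the following holds.

> (∗) There are finite unions $I_r\subseteq(0,s_r)$ of rational intervals, of total length $u_r$, such that for $r\ne r'$ the limits on $f_r$ of runs with level in $I_r$ differ from the limits on $f_{r'}$ of runs with level in $I_{r'}$.

Let $I_1,\dots,I_c$ be consecutive open intervals of lengths $u_1,\dots,u_c$, starting at $0$. All positions $l$ occurring in limits satisfy $l\ge tm$, so $tm$ divides $l!$. Hence the limit $(f_r[l],\lfloor l!\,\xi\rfloor)$ determines the interval containing $t\xi$. This proves (∗). □

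**Proposition 15** *Let $q$ be rational and $D(\frac1t,c)\in ext\,UniEx\langle q\rangle$. Then there is a function $B:\mathbb Q\cap[1,t]\to[0,\frac1q]$ whose value on each comb of size $c'\le c$ with entries in $[1,t]$ is at least $c'$.*

*If $D(\frac1t,c)\in ext\,UniEx[a,n]$, there is such a function with range contained in $\{0,\frac1a,\dots,\frac na\}$.*

*Proof.* For the first claim fix $M>1/q$, put $a:=qM-1$, and apply Lemma 6 to the given learner. For the second claim use the team itself. In both cases each parameter $d$ yields total strategies, and $\nu(R_d)\ge a\operatorname{card}R_d$ whenever $d\in D(\frac1t,c)$.

There is a parameter $d$ whose strategies satisfy
$$\nu(F)\ge a\operatorname{card}F\quad\text{for all }\tfrac1t\text{-separated }F\text{ with }\operatorname{card}F\le c. \tag{2}$$
Otherwise a counterexample could be found for each $d$ with oracle $\emptyset''$. Indeed, this oracle decides totality and, for total functions, equality, separatedness, and convergence, and it computes limits. Lemma 5 would then give some $d\in D(\frac1t,c)$ whose core is its own counterexample.

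Fix such a parameter. Let $m$ be $M!$ times the denominator of $t$, where $M$ is arbitrary in the team case. Let $\Gamma:=\frac1m\mathbb Z\cap[1,t]$ and choose $\sigma$ as in Lemma 14.2. By that lemma and (2), the function $B_M:=b/a$ satisfies all required inequalities with entries in $\Gamma$.

The values of $B_M$ lie in $[0,\frac{M-1}{qM-1}]$ or in $\{0,\frac1a,\dots,\frac na\}$, respectively. Each rational in $[1,t]$ belongs to $\Gamma$ for almost all $M$. So a diagonal subsequence of $(B_M)$ converges pointwise, and its limit is the desired function. □

**Lemma 16** *Let $c\ge2$, and let $B\ge0$ satisfy the comb inequalities of Proposition 15. Then $B(z)\ge z$ for every rational $z\le t$ which lies in $[2,c]$ or has the form $2-\frac1k$.*

*Proof.* Put $\delta(z):=B(z)-z$. By Definition 13, the value of $\delta$ on each of the combs in question is non-negative. All arguments of $\delta$ below are rationals in $[1,t]$.

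*Step 1: $z=2-\frac1k$ or $z=2$.* The comb of size 1 gives $\delta(1)\ge0$. For $x,y\in[1,2]$ with $x+y\ge3$, the comb $(x,y;\,x+y-2)$ gives
$$\delta(x)+\delta(y)\ge\delta(x+y-2). \tag{3}$$
By induction, $j\,\delta(2-\frac1k)\ge\delta(2-\frac jk)$ for $1\le j\le k$. Taking $j=k$ yields $\delta(2-\frac1k)\ge0$. Taking $x=y=2$ yields $\delta(2)\ge0$. From now on let $c\ge3$.

*Step 2: $2<z\le\frac94$.* For $0<\varepsilon\le\frac12$ and $x\in[1,\frac32]$, the tuple $(x,2+\varepsilon,2+\varepsilon;\,1,x+2\varepsilon)$ is a comb, with $u_1=2-x$ and $u_2=x+\varepsilon-1$. Hence
$$\delta(x)+2\delta(2+\varepsilon)\ge\delta(1)+\delta(x+2\varepsilon). \tag{4}$$
Let $z=2+\varepsilon$ with $\varepsilon\le\frac14$, and assume $\delta(z)<0$. Let $\gamma$ be the infimum of $\delta$ on $[1,2]$. It is finite, since $B\ge0$. It is negative by (4) with $x=1$.

By (4), $\delta\ge\gamma-2\delta(z)$ on $[1,\frac32]$. By (3) with $x=y$, $\delta\ge\gamma/2$ on $[\frac32,2]$. Both bounds exceed $\gamma$, a contradiction.

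*Step 3: $\frac94<z\le\frac73$.* Suppose $3\le c'\le c$ and $z\ge2$, and let $s_1\le\dots\le s_{c'-1}$ be numbers in $[z-1,z]$ with sum $c'(z-1)$. Then $(z,\dots,z;\,s_1,\dots,s_{c'-1})$ is a comb, because $u_1+\dots+u_r\le z-1\le s_r$ for $r<c'$. Thus
$$c'\,\delta(z)\ge\delta(s_1)+\dots+\delta(s_{c'-1}). \tag{5}$$
Take $c'=3$, $s_1=\frac74$, and $s_2=3z-\frac{19}4\in(2,\frac94]$. Steps 1 and 2 give $\delta(z)\ge0$.

*Step 4: $\frac73<z\le c$.* Let $c':=\lceil z\rceil$, and apply (5) with all $s_r$ equal to
$$z':=\frac{c'(z-1)}{c'-1}.$$
If $z=c'$, then $z'=z$, and $\delta(z)\ge0$ follows at once. Otherwise it suffices to show $\delta(z')\ge0$. Here
$$z'>z-1\qquad\text{and}\qquad c'-z'=\frac{c'}{c'-1}\,(c'-z).$$
For $c'=3$, moreover $z'>2$, so finitely many repetitions lead into $(2,\frac73]$, where the claim is known. For $c'\ge4$ they lead into $(c'-2,c'-1]$, and induction on $c'$ completes the proof. □

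*Proof of Theorem 11.* Let $c:=\lceil1/p\rceil$ and assume $D(p,c)\in ext\,UniEx\langle q\rangle$, where $q>p$ may be taken rational. If $p=\frac k{2k-1}$, let $t:=2-\frac1k$. Otherwise choose a rational $t\in[2,\frac1p]$ with $t>\frac1q$. In both cases $\frac1q<t\le c$ and $D(\frac1t,c)\subseteq D(p,c)$. Proposition 15 and Lemma 16 give $t\le B(t)\le\frac1q$, a contradiction. □

Theorems 10 and 11 determine the cut points claimed in Theorem 7.3. The bound $\lceil1/p\rceil$ is optimal for the following reason. Cores of at most $c$ functions are learned with probability $1/c$ by choosing one of the hypotheses $1,\dots,c$ at random and keeping it. If $c<\lceil1/p\rceil$, this probability exceeds $p$.

### 4.5 Teams in the extended model

Together with Theorem 10, the next result proves Theorem 7.4.

**Theorem 17** *Let $p\le\frac12$ and $c:=\lfloor1/p\rfloor+1$. Then $D(p,c)\notin ext\,UniEx[a,n]$ whenever $a/n\ge p$.*

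*Proof.* Assume such a team learns $D(p,c)$. Theorem 11 implies $a/n=p$. Let $t:=n/a$.

*Case 1. $t>2$.* Proposition 15 gives a function $B$ with finite range such that $\delta(z):=B(z)-z$ satisfies $\delta(t)\le0$. By Lemma 16, $\delta\ge0$ on $[2,t]$. Let
$$t':=\frac{c(t-1)}{c-1}\in(t-1,t).$$

First it is shown that $\delta\ge0$ near $t'$. If $t>\frac73$, this holds because $t'>2$. If $t=2+\varepsilon\le\frac73$, let $\gamma$ be the infimum of $\delta$ on $[1,t]$. By (3), $\delta\ge\min\{0,\gamma/2\}$ on $[\frac32,t]$. By (4), $\delta(x)\ge\delta(x+2\varepsilon)$ for $x\in[1,\frac32]$, so iteration gives the same bound on all of $[1,t]$. Thus $\gamma\ge\min\{0,\gamma/2\}$, that is, $\gamma\ge0$.

Now apply (5) to $z=t$, $c'=c$, and the numbers $t'-\eta$, $t'+\eta$ together with $c-3$ copies of $t'$. For every sufficiently small rational $\eta>0$, the left side is at most $0$ and all terms on the right are non-negative. Hence $B(t'+\eta)=t'+\eta$. This contradicts the finiteness of the range of $B$.

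*Case 2. $t=2$.* Here $n=2a$ and $c=3$. For a parameter $d$ construct a string by stages, starting with the empty string.

*Stage $i$ ($i\ge0$).* Append a value of level exactly $1-2^{-i}$. Then search for a $(1-2^{-i})$-extension along which more than $a$ team members change their minds. If one is found, pass to it and go to stage $i+1$.

*Case 2.1. All stages terminate.* The result is a recursive function $f$ on which fewer than $a$ members converge. All runs of $K$ of level below $1$ converge on $f$. So $K$ learns $\{f\}$ with probability $\frac12$ with respect to the numbering in which every program computes $f$.

*Case 2.2. Stage $i$ does not terminate.* Let $\eta:=2^{-i}$. Choose a $(1-\eta)$-extension $\sigma$ of the current string, of length at least 2, along which as many members as possible change their minds. The other members, at least $a$ many, are $(1-\eta)$-locked at $\sigma$.

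Apply Lemma 12 to $\sigma$ and $\Gamma:=\{1-\eta,1,1+\eta,\dots,2\}$. The resulting function $b$ is non-decreasing, with $b(1-\eta)\ge a$ and $b(2)\le2a$. Consider the combs
$$C_e:=(e,2,2;\,1-\eta,e+\eta)\quad(e=1,1+\eta,\dots,2-\eta),\qquad C:=(1,2,2;\,1,1).$$
If $b$ has value at least $3a$ on each $C_e$, then $b(e+\eta)\le b(e)$ for all these $e$, so $b(1)=b(2)$. But then its value on $C$ is at most $2a$. Hence for one of these combs Lemma 14.1 yields a set $F=\{f_1,f_2,f_3\}$ with $\nu(F)<3a$.

To see that $F$ is $\frac12$-separated, condition (∗) is verified. Let $I_3:=(1,2)$. On $f_3$, runs with level in $I_3$ use a position $l\ge2$, since $\beta_1$ has level at most 1. Their limits therefore reveal that $\xi>\frac12$, and differ from all limits of runs of level below 1. For the comb $C$ it now suffices to take $I_1:=(0,1)$ and $I_2:=\emptyset$.

For the comb $C_e$, the number $u_1=2-\eta-e$ is a multiple of $\eta$ in $[0,1-\eta]$, and $u_2=1-u_1$. The intervals
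$$(1-2^{-j},\,1-2^{-j-1}),\qquad j<i,$$
have lengths $\frac12,\frac14,\dots,\eta$. So some of them form a set $I_1$ of length $u_1$. Let $I_2$ consist of the others and of $(1-\eta,1)$. On each member of $F$, a run with level in the $j$-th interval has its final position $l$ among the values appended in stage $j$. A run with level in $(1-\eta,1)$ has a final position beyond all stages $j<i$. This proves (∗).

Finally, $\emptyset''$ decides for each $d$ which of the two subcases occurs. In Case 2.1 it obtains a program for $f$. In Case 2.2 it finds by search a $\frac12$-separated set $F$ of three functions with $\nu(F)<3a$. Lemma 5 yields a description in $D(\frac12,3)$ on which the team fails, a contradiction. □

## 5 Conclusion

For the deterministic criteria compared in [16], the three models of uniform learning have largely the same hierarchy. For probabilistic identification in the limit they have three different ones: a discrete hierarchy, a continuous one, and one that changes from discrete to continuous at $\frac12$. Only the basic model reproduces Pitt's result.

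Finite classes still witness every cut point. In the extended model, however, no fixed cardinality serves for all of them: the cut point $p<1$ needs a bound of exactly $\lceil1/p\rceil$ functions per class.
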